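# Three Measurements per Subject Identify Functional Linear Non-Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Linear Non-Gaussian Acyclic Model (Func-LiNGAM) determines causal directions among random functions from the distribution of whole curves. Real curves are measured at finitely many times and with error. We determine how many measurements are needed. If every edge transmits a signal with a non-Gaussian pointwise marginal, then three noisy scalar measurements per subject, taken at random locations, determine the acyclic graph and its causal effects. The number three does not depend on the number of curves or on their dimension. The operators need not be invertible, and the law of the measurement error is unknown. Two measurements do not suffice, and neither does a fixed grid of any size. The ancestor relation remains identifiable under feedback and $q$ hidden confounders when more than $2q$ non-Gaussian directions are transmitted, and this bound is sharp. For compact operators and generic infinite-dimensional noise, three measurements determine every operator exactly, despite feedback and any finite number of hidden confounders. We also give a consistent procedure for estimating the causal order that never reconstructs an individual curve.

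## 1 Introduction

In neuroimaging and longitudinal medical studies each variable is a curve, and one would like to learn from observational data which curves drive which. For scalar variables, LiNGAM (Shimizu et al., 2006, 2011) does this through the Darmois–Skitovich (D-S) theorem: with non-Gaussian noise, a regression residual is independent of the regressor only in the causal direction.

Yang, Lee, Zhang and Suzuki (2024) introduced Func-LiNGAM, whose variables are random functions and whose coefficients are operators. Their identifiability theorem concerns the law of the entire curves and assumes an invertible operator. They also point out that sampling at discrete times can hide a causal relation, and they propose smoothing by functional principal components as a remedy. This raises a basic question: *how much of each curve must be measured before the causal structure is determined?*

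One might expect the answer to grow with the dimension of the curves. The residual $f_2-T_{21}f_1$ depends on all of $f_1$, so it cannot be computed for a sparsely measured subject. Moreover, a rival model has to reproduce only some low-dimensional marginals, so the independence required by D-S is unavailable. We show that the answer is nevertheless three scalar measurements per subject in total. This is one more than is needed to identify the covariance function from sparse data (Yao et al., 2005).

Previous studies use whole curves or finite-dimensional effects. Entner and Hoyer (2012) order fully observed groups of variables. Zhou et al. (2023) allow noisy measurements of curves truncated to finitely many basis functions, with Gaussian-mixture noise coefficients. Roy et al. (2023) allow disjoint cycles, assuming finite-rank effects, no confounders, and a sampling matrix of full column rank. Li and Tan (2026) prove consistency for fully observed curves under an ordering condition on conditional covariances. Ni (2026) surveys the area. To our knowledge, no earlier result identifies the graph from a number of measurements that is independent of the dimension.

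Our proof builds on three existing ideas. Ancestor regression (Schultheiss and Bühlmann, 2023) correlates a linear residual with a nonlinear function of one scalar variable. It can miss a non-Gaussian ancestor, and we avoid this by adding a second-order condition. That condition comes from the characterization of the Gaussian law by linear, homoscedastic regression (Lukacs and Laha, 1964), which we express through Hessians of the log characteristic function, as in Yeredor (2000). Finally, rank conditions have been used to handle hidden confounders of scalar variables (Schkoda et al., 2024; Chen et al., 2025).

**This paper makes the following contributions.**

- We give a criterion for ancestral sets that uses three measurements and allows feedback, hidden confounders and unknown measurement error (Theorem 5). In acyclic models it identifies the graph without a faithfulness assumption (Theorem 7).
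- For generic infinite-dimensional noise, we identify compact operators exactly in cyclic, confounded models (Theorem 8).
- We give a polynomial-time procedure for the causal order and prove its consistency (Theorem 10).
- We show that the number three and the confounding threshold cannot be lowered, and that neither random sampling nor pointwise non-Gaussianity can simply be dropped (Theorem 11).

Section 2 collects background. Section 3 proves identifiability, and Section 4 treats estimation. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Background

### 2.1 Hilbert Spaces

Let $p\ge2$ and $[p]=\{1,\dots,p\}$. A *location* is a point $x=(j,t)$ of $\mathscr X=[p]\times[0,1]$, that is, a curve and a time. Put $\mathscr H=L^2(\mathscr X)=\bigoplus_j\mathscr H_j$, where each $\mathscr H_j$ is the real space $L^2[0,1]$. For $B\subseteq[p]$ write $\mathscr H_B=\bigoplus_{j\in B}\mathscr H_j$. Subscripts on vectors and operators denote blocks. The codimension of a subspace, closed or not, is the dimension of the quotient, with values in $\{0,1,\dots,\infty\}$.

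**Proposition 1 (Fredholm theory; see Conway, 1990).**

(i) If the range of a bounded operator between Hilbert spaces has finite codimension, then it is closed.

(ii) Let $\mathscr E$ be a closed subspace of codimension $d<\infty$ in a Hilbert space $\mathscr G$, and let $Q:\mathscr E\to\mathscr G$ be compact. The range of $v\mapsto v-Qv$ has finite codimension, which equals $d$ if this map is injective.

### 2.2 Random Functions

All random functions $h$ are centered and satisfy $\mathbb E\|h\|^2<\infty$. Let $N(h)$ be the closure in $L^2(\Omega)$ of the set of linear statistics $\langle v,h\rangle$. If $A$ is bounded, then $(Ah)(t)\in N(h)$ for almost every $t$, as one sees by expanding $Ah$ in an orthonormal basis. We call $h$ *pointwise non-Gaussian* if $h(t)$ is non-Gaussian for all $t$ in some set of positive measure. Constants count as Gaussian.

For a real random variable $w$ with $\mathbb Ee^{iw}\neq0$, and for $\xi,\eta\in L^2(\Omega)$, define

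$$
D_w(\xi,\eta)=\frac{\mathbb E[\xi\eta e^{iw}]}{\mathbb Ee^{iw}}-\frac{\mathbb E[\xi e^{iw}]\,\mathbb E[\eta e^{iw}]}{(\mathbb Ee^{iw})^2}-\operatorname{cov}(\xi,\eta).
$$

This is a bounded bilinear form. Its first two terms together equal $-\partial_\alpha\partial_\beta\log\mathbb Ee^{i(w+\alpha\xi+\beta\eta)}$ at $\alpha=\beta=0$. Two facts follow.

**(D1)** For finitely many independent triples $(w_a,\xi_a,\eta_a)$,
$$D_{\sum w_a}\Big(\sum\xi_a,\sum\eta_a\Big)=\sum D_{w_a}(\xi_a,\eta_a).$$

**(D2)** If $w\in L^2(\Omega)$ and $D_{bw}(w,w)=0$ for all real $b$ near zero, then $w$ is Gaussian. Indeed, its log characteristic function is quadratic near zero. Thus $w$ has Gaussian moments, and these determine its law.

## 3 Extension to Sparse Functional Data

### 3.1 The Model and the Measurements

A *model* is a system

$$
f_j=\sum_{k\ne j}T_{jk}f_k+h_j+g_j,\qquad j\in[p]. \tag{1}
$$

The operators $T_{jk}$ are bounded, $T_{jj}=0$, and $h_1,\dots,h_p,g$ are independent. The confounding term $g=(g_1,\dots,g_p)$ takes values in an unknown subspace of $\mathscr H$ of dimension at most $q<\infty$. It represents $q$ hidden scalar variables, which may be dependent and may affect every curve.

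The graph has an edge $k\to j$ when $T_{jk}\ne0$. A set $B$ is *ancestral* if no edge enters it from outside. We allow cycles and assume that $I-T_{BB}$ is invertible for every $B$. This is automatic if the graph is acyclic or $\|T\|<1$. Func-LiNGAM is the acyclic case with $q=0$.

Put $A=(I-T)^{-1}$, so that $f=Ah+Ag$. Fix a subspace $\mathscr F$ of dimension at most $q$ that contains $Ag$ almost surely. Let $\mathscr K_k$ be the covariance operator of $h_k$, and define

$$
Ju=\langle u,Ah\rangle,\qquad N_k=N(h_k),\qquad V_B=\overline{J\mathscr H_B}\subseteq L^2(\Omega).
$$

The spaces $N_k$ are mutually orthogonal. If $P_k$ is the orthogonal projection onto $N_k$, then

$$
P_kJu=\langle(A^*u)_k,h_k\rangle,\qquad J(I-T^*)v=\langle v,h_k\rangle\quad(v\in\mathscr H_k). \tag{2}
$$

A model is *regular* if **at least one** of the following holds.

**(R1)** $T$ is compact and every $\mathscr K_k$ is injective.

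**(R2)** $N_k\cap V_{[p]\setminus\{k\}}=\{0\}$ for every $k$.

Condition (R1) is the usual setting of functional regression. Condition (R2) permits noncompact operators. It says that, with $g$ removed, no nonzero linear statistic of $h_k$ can be predicted linearly and without error from the other curves. In particular, it holds for finite-dimensional models with nonsingular noise covariances.

In an *$m$-point design*, each subject has an independent copy of $f$, and we observe only

$$
(x_a,Z_a),\qquad Z_a=f(x_a)+\varepsilon_a,\qquad a=1,\dots,m.
$$

The locations are independent of $(h,g)$ and have an almost everywhere positive density on $\mathscr X^m$. Given the locations, the errors are centered, have uniformly bounded variances, and are independent of each other and of $(h,g)$. The unknown law of $\varepsilon_a$ depends only on $x_a$. For example, a study that records all curves at three random visits contains a three-point design: keep one randomly chosen curve from each visit.

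Two models are *$m$-equivalent* if they yield the same law of the observations, possibly with different error laws. Tildes denote the quantities of the second model.

We next define how many non-Gaussian directions an operator transmits.

**Definition 2.** Let $h$ be a random function in $L^2[0,1]$ and let $A$ be bounded. A closed subspace $M\subseteq N(h)$ is *inert* if, for almost every $t$, there is $\delta>0$ such that

$$
D_{b(Ah)(t)}(\xi,\eta)=0\qquad\text{for all }|b|<\delta,\ \xi\in M,\ \eta\in N(h).
$$

The *non-Gaussian rank* $\nu(A,h)$ is the least codimension in $N(h)$ of an inert subspace.

**Lemma 3.** Suppose that $h=\sum_ah^a$ is a finite or countable sum of independent random functions with values in mutually orthogonal closed subspaces. Then $\nu(A,h)$ is at least the number of $a$ for which $Ah^a$ is pointwise non-Gaussian. In particular:

(i) if $Ah$ is pointwise non-Gaussian, then $\nu(A,h)\ge1$;

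(ii) if $h$ has independent non-Gaussian coefficients in an orthonormal basis of $L^2[0,1]$, then $\nu(A,h)\ge\operatorname{rank}A$.

**Proof.** We have $N(h)=\bigoplus_aN(h^a)$. Let $M$ be inert, and let $Ah^a$ be pointwise non-Gaussian. Choose $t$ outside the exceptional null sets so that $w_a=(Ah^a)(t)$ is non-Gaussian. By (D2), there are arbitrarily small $b$ with $D_{bw_a}(w_a,w_a)\neq0$. By (D1),

$$
D_{b(Ah)(t)}(\xi,w_a)=D_{bw_a}(\xi_a,w_a),
$$

where $\xi_a$ is the component of $\xi$ in $N(h^a)$. The real or imaginary part is therefore a nonzero linear functional that vanishes on $M$ and depends only on $\xi_a$. The functionals obtained from different $a$ are linearly independent, which proves the bound. For (i), use a single summand. For (ii), use the basis expansion. ∎

### 3.2 Identifiability of Ancestors

Write $x,y,z$ for the three locations, and let $b\in[-1,1]$. The observations determine the kernels

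$$
\begin{aligned}
C(x,z)&=\mathbb E[Z_1Z_3\mid x,z],\\
F(x,z,b)&=\mathbb E[Z_1e^{ibZ_3}\mid x,z],\\
G(x,y,z,b)&=\mathbb E[Z_1Z_2e^{ibZ_3}\mid x,y,z]-C(x,y)\,\mathbb E[e^{ibZ_3}\mid z].
\end{aligned} \tag{3}
$$

They are square integrable. For $u\in\mathscr H$, let $\mathscr D_Bu$ be the triple of functions obtained by integrating them against $u(x)\,dx$ and restricting $z$ to $B\times[0,1]$. Thus $\mathscr D_B$ is a bounded operator into a sum of $L^2$ spaces, where we regard $\mathbb C$ as $\mathbb R^2$.

Let $\varphi_z$ be the characteristic function of the error at $z$. With $\rho=\langle u,f\rangle$, independence of the errors gives

$$
\mathscr D_Bu=\Big(\mathbb E[\rho f(z)],\ \ \varphi_z(b)\,\mathbb E[\rho e^{ibf(z)}],\ \ \varphi_z(b)\operatorname{cov}\big(\rho f(y),e^{ibf(z)}\big)\Big), \tag{4}
$$

where the covariance involves no complex conjugation. Our criterion uses the number

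$$
r(B)=\operatorname{codim}\,(\ker\mathscr D_B+\mathscr H_B),
$$

which depends only on the law of three measurements.

The following lemma replaces the assumption of invertible operators. It shows that residuals from a regression on $B$ involve nearly every direction of each noise outside $B$.

**Lemma 4.** Let the model be regular. Let $\mathscr U\subseteq\mathscr H$ be a closed subspace with $J\mathscr U\perp V_B$ and $\operatorname{codim}(\mathscr U+\mathscr H_B)\le d<\infty$. For each $k\notin B$, the closure of $P_kJ\mathscr U$ has codimension at most $d$ in $N_k$.

**Proof.** First assume (R2). Write $V_{[p]}=\overline{J\mathscr U}\oplus V_B\oplus L$ orthogonally, so that $\dim L\le d$. If $\xi\in N_k$ is orthogonal to $P_kJ\mathscr U$, then it is orthogonal to $J\mathscr U$, and hence $\xi\in V_B\oplus L$. Projection onto $L$ is injective on the space of such $\xi$, because $N_k\cap V_B=\{0\}$. This space therefore has dimension at most $d$.

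Now assume (R1). Then $J$ is injective, so $\mathscr U\cap\mathscr H_B=\{0\}$. The sum $\mathscr U+\mathscr H_B$ is closed by Proposition 1(i), and its two coordinate projections are bounded by the open mapping theorem. The space

$$
\mathscr E=\{v\in\mathscr H_k:(I-T^*)v\in\mathscr U+\mathscr H_B\}
$$

is closed and has codimension at most $d$ in $\mathscr H_k$. For $v\in\mathscr E$, write $(I-T^*)v=u+w$ with $u\in\mathscr U$ and $w\in\mathscr H_B$. Since $w_k=0$,

$$
\Phi v:=(A^*u)_k=v-\big((A^*-I)w\big)_k .
$$

The operator $A-I=AT$ is compact. Hence $\Phi$ is a compact perturbation of the inclusion of $\mathscr E$ in $\mathscr H_k$.

Suppose that $\Phi v=0$. By (2), we have $Ju\perp N_k$ and $Ju+Jw\in N_k$. Since also $Ju\perp Jw$,

$$
0=\mathbb E[Ju\,(Ju+Jw)]=\mathbb E(Ju)^2 .
$$

Thus $u=0$, and the $k$th block of $(I-T^*)v=w$ gives $v=0$. So $\Phi$ is injective, and its range has codimension at most $d$ by Proposition 1(ii). The claim follows from $P_kJu=\langle\Phi v,h_k\rangle$. ∎

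**Theorem 5 (Three-point criterion).**

(a) In every model, if $B$ is ancestral, then $r(B)\le q$.

(b) In a regular model, $\nu(A_{jk},h_k)\le r(B)+q$ for every set $B$, every $j\in B$ and every $k\notin B$.

**Proof.** (a) Since $B$ is ancestral, $f_B=(I-T_{BB})^{-1}(h_B+g_B)$. Put $R_B=(I-T_{B^cB^c})^{-1}T_{B^cB}$. For $v\in\mathscr H_{B^c}$, let

$$
u=v-R_B^*v=(I-T^*)(I-T_{B^cB^c}^*)^{-1}v. \tag{5}
$$

The condition $u\perp\mathscr F$ holds for $v$ in a closed subspace of codimension at most $q$. For these $v$, equation (2) shows that $\rho=\langle u,f\rangle=Ju$ is a centered linear statistic of $h_{B^c}$. It is independent of $(h_B,g)$, so the first two entries of (4) vanish.

For the third entry, write $f(y)=\alpha+\beta$, where $\alpha$ is a function of $(h_B,g)$ and $\beta$ is a function of $h_{B^c}$. The covariance of $\rho\alpha$ with $e^{ibf(z)}$ vanishes because $\mathbb E\rho=0$ factors out. That of $\rho\beta$ vanishes by independence. Hence $u\in\ker\mathscr D_B$ and $v\in\ker\mathscr D_B+\mathscr H_B$. This proves (a).

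(b) We may assume that $d=r(B)+q$ is finite. Let $\mathscr U=\ker\mathscr D_B\cap\mathscr F^\perp$, so that $\operatorname{codim}(\mathscr U+\mathscr H_B)\le d$. For $u\in\mathscr U$, the variable $\langle u,f\rangle=Ju$ is independent of $g$. The first entry of (4) therefore gives $J\mathscr U\perp V_B$. By Lemma 4, $M=\overline{P_kJ\mathscr U}$ has codimension at most $d$ in $N_k$. It remains to prove that $M$ is inert.

Let $z=(j,t)$. Both $\varphi_z(b)$ and $\mathbb Ee^{ibf_j(t)}$ are nonzero for $b$ in a neighborhood of zero that depends only on $t$. For these $b$, the last two entries of (4) give

$$
\mathbb E[Ju\,e^{ibf_j(t)}]=0,\qquad \operatorname{cov}\big(Ju\,\langle u',f\rangle,e^{ibf_j(t)}\big)=0
$$

for all $u\in\mathscr U$ and $u'\in\mathscr H$. By separability and continuity in $(u,u',b)$, a single null set of $t$ suffices for all these identities. Consequently,

$$
D_{bf_j(t)}(Ju,\langle u',f\rangle)=0 .
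$$

Take $u'=(I-T^*)v$ with $v\in\mathscr H_k$, so that $\langle u',f\rangle=\langle v,h_k\rangle+\langle v,g_k\rangle$. Apply (D1) to the independent sources $h_1,\dots,h_p,g$. The first argument has no part depending on $g$, and the second has no part depending on $h_l$ for $l\ne k$. Only one term remains:

$$
D_{b(A_{jk}h_k)(t)}\big(P_kJu,\langle v,h_k\rangle\big)=0 .
$$

By continuity, this form vanishes on $M\times N_k$. Thus $M$ is inert and $\nu(A_{jk},h_k)\le d$. ∎

**Corollary 6.** Let $\mathcal M$ be regular, and let $\tilde{\mathcal M}$ be any 3-equivalent model. Both may have cycles.

(i) If $k\ne j$ and $\nu(A_{jk},h_k)>q+\tilde q$, then $k$ is an ancestor of $j$ in $\tilde{\mathcal M}$.

(ii) Suppose that each $h_k$ has independent non-Gaussian coefficients in an orthonormal basis, and that every nonzero $T_{jk}$ has infinite rank. Then every ancestor relation of $\mathcal M$ holds in $\tilde{\mathcal M}$, whatever $q$ and $\tilde q$ are.

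**Proof.** Let $B$ be ancestral in $\tilde{\mathcal M}$. The number $r(B)$ is the same in both models. Applying Theorem 5(a) to $\tilde{\mathcal M}$ and Theorem 5(b) to $\mathcal M$ gives

$$
\nu(A_{jk},h_k)\le q+\tilde q\qquad(j\in B,\ k\notin B).
$$

For (i), let $B$ consist of $j$ and its ancestors in $\tilde{\mathcal M}$.

For (ii), Lemma 3 shows that $A_{BB^c}$ has finite rank. The identity $(I-T)A=I$ gives $T_{BB^c}A_{B^cB^c}=(I-T_{BB})A_{BB^c}$. The block $A_{B^cB^c}$ is invertible, being the inverse of a Schur complement. Thus $T_{BB^c}$ has finite rank and must be zero. Every ancestral set of $\tilde{\mathcal M}$ is therefore ancestral in $\mathcal M$. ∎

### 3.3 Identifiability of Acyclic Models

For acyclic graphs, a condition on single edges suffices. Effects along different paths are allowed to cancel.

**Theorem 7 (Causal identifiability).** Let $\mathcal M$ and $\tilde{\mathcal M}$ be 3-equivalent acyclic models, and put $d=q+\tilde q$. Suppose that $\mathcal M$ is regular and that $\nu(T_{jk},h_k)>d$ on each of its edges. Then every causal order of $\tilde{\mathcal M}$ is a causal order of $\mathcal M$, and

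$$
\operatorname{rank}\big((T_{jk}-\tilde T_{jk})\mathscr K_k\big)\le d\qquad\text{for all }j,k. \tag{6}
$$

In particular:

(i) Among regular acyclic models with $q=0$ in which $T_{jk}h_k$ is pointwise non-Gaussian on every edge, three measurements determine the graph. They also determine $T_{jk}$ on the closure of the range of $\mathscr K_k$, and hence everywhere if $\mathscr K_k$ is injective.

(ii) Among regular acyclic models with at most $q$ hidden variables in which $\nu(T_{jk},h_k)>2q$ and $\operatorname{rank}(T_{jk}\mathscr K_k)>2q$ on every edge, three measurements determine the graph.

**Proof.** If the edge $k\to j$ is the only directed path from $k$ to $j$, then $A=\sum_{a<p}T^a$ gives $A_{jk}=T_{jk}$. By Corollary 6(i), $k$ is then an ancestor of $j$ in $\tilde{\mathcal M}$. Such edges generate the ancestor relation of an acyclic graph. This proves the claim about orders.

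Fix a common causal order and a node $j$. Let $B$ be the set of its predecessors, which is ancestral in both models. For $v\in\mathscr H_j$, put

$$
u=(I-T^*)v,\qquad \tilde u=(I-\tilde T^*)v,\qquad e=\tilde u-u\in\mathscr H_B .
$$

Restrict $v$ to the subspace of codimension at most $d$ on which $\tilde u\perp\mathscr F+\tilde{\mathscr F}$. Then $\langle\tilde u,\tilde f\rangle=\langle v,\tilde h_j\rangle$ is uncorrelated with $\tilde f_B$. The two models have the same covariance kernel $C$, so $\langle\tilde u,f\rangle=J\tilde u$ is uncorrelated with $f_B$. As it is independent of $g$, we get $J\tilde u\perp V_B$. Also $Ju=\langle v,h_j\rangle\perp V_B$. Since $Je\in V_B$, it follows that $Je=0$.

Under (R1) this gives $e=0$. Under (R2), the vector $(I-T^*)e_k-e$ has zero $k$th block, so

$$
\langle e_k,h_k\rangle=J\big((I-T^*)e_k-e\big)\in N_k\cap V_{[p]\setminus\{k\}}=\{0\}.
$$

In both cases $\mathscr K_k(T_{jk}-\tilde T_{jk})^*v=\mathscr K_ke_k=0$, which proves (6).

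In (ii), an edge of $\mathcal M$ with $\tilde T_{jk}=0$ would contradict (6). Exchanging the models shows that the graphs are equal. Statement (i) is the case $q=0$, by Lemma 3(i) and (6). ∎

Theorem 7 needs no subject with all three measurements on one curve. Indeed, redefine $G$ to be zero whenever $y$ and $z$ lie on the same curve. The proof of Theorem 5(a) is unaffected. The proof of Theorem 5(b) uses only $u'$ supported on $k$ and its parents, and this set excludes every descendant $j$ of $k$.

### 3.4 Exact Identifiability with Feedback and Confounding

For scalar variables, feedback and confounding can both prevent identification of the coefficients (Lacerda et al., 2008; Hoyer et al., 2008). For instance, a two-cycle with coefficients $a,b$ can be rewritten with coefficients $1/b,1/a$. For generic infinite-dimensional noise, both ambiguities disappear.

If $\mathbb E\|h\|^3<\infty$, put

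$$\kappa_h(v,v',v'')=\mathbb E[\langle v,h\rangle\langle v',h\rangle\langle v'',h\rangle].$$

Call $h$ *fully skewed* if the bilinear form $\kappa_h(v,\cdot,\cdot)$ has infinite rank for every $v\ne0$.

**Theorem 8.** Let $\mathcal M$ and $\tilde{\mathcal M}$ be 3-equivalent models with compact operators, whose noise and confounding terms have finite third moments. Their graphs and their finite numbers of hidden variables are arbitrary. If every noise $h_k$ of $\mathcal M$ is fully skewed, then $T=\tilde T$.

**Proof.** Since $\mathbb E[Z_1Z_2Z_3\mid x,y,z]=\mathbb E[f(x)f(y)f(z)]$, we have $\kappa_f=\kappa_{\tilde f}$. Third moments add over independent centered terms, so

$$
\kappa_f(u,u',u'')=\sum_a\kappa_{h_a}\big((A^*u)_a,(A^*u')_a,(A^*u'')_a\big)\qquad\text{if }u'\perp\mathscr F. \tag{7}
$$

The corresponding formula holds in $\tilde{\mathcal M}$.

Put $S=(I-\tilde T)A$, and note that $S-I$ is compact. Fix $l\ne k$. For $v\in\mathscr H_l$ and $v',v''\in\mathscr H_k$, take

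$$
u=(I-\tilde T^*)v,\qquad u'=(I-\tilde T^*)v',\qquad u''=(I-T^*)v''.
$$

Restrict $v'$ to the closed subspace of finite codimension on which $u'\perp\mathscr F+\tilde{\mathscr F}$. In $\tilde{\mathcal M}$, formula (7) gives zero, because $\tilde A^*u=v$ and $\tilde A^*u'=v'$ lie in different blocks. In $\mathcal M$, only the term $a=k$ remains, because $A^*u''=v''$. Therefore

$$
\kappa_{h_k}\big((S_{lk})^*v,\ (S_{kk})^*v',\ v''\big)=0 .
$$

By Proposition 1(ii), the vectors $(S_{kk})^*v'$ fill a subspace of finite codimension. Thus $\kappa_{h_k}((S_{lk})^*v,\cdot,\cdot)$ has finite rank, and full skewness forces $(S_{lk})^*v=0$. Hence $S$ is block diagonal. Comparing diagonal blocks in $I-\tilde T=S(I-T)$ gives $S=I$. ∎

**Lemma 9.** The centered Poisson process on $[0,1]$ is fully skewed. Fully skewed laws form a dense $G_\delta$ set among the centered laws on $L^2[0,1]$ with finite third moment, in the 3-Wasserstein metric.

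**Proof.** Let $h^0$ be the centered Poisson process of rate one, and put $\bar v(s)=\int_s^1v$. Then $\kappa_{h^0}(v,v',v'')=\int_0^1\bar v\,\bar v'\,\bar v''$. The functions $\bar v'$ are dense in $L^2[0,1]$, and multiplication by a nonzero continuous function has infinite rank. Thus $h^0$ is fully skewed.

Fix an orthonormal basis $(e_a)$, and let $\Pi_n$ project onto its first $n$ vectors. For $h$ independent of $h^0$, the function $\Pi_nh+h^0/n$ is fully skewed, since its first summand contributes only forms of finite rank. These functions converge to $h$ in third mean, which proves density.

The laws that are not fully skewed form the union, over positive integers $a$ and $m$, of the sets of laws for which some $v$ satisfies

$$
\|v\|\le m,\qquad\langle v,e_a\rangle=1,\qquad\operatorname{rank}\kappa_h(v,\cdot,\cdot)\le m.
$$

Each of these sets is closed. Along a convergent sequence of laws, the forms $\kappa_h$ converge in norm, and a subsequence of the vectors $v$ converges weakly. The first two conditions pass to the limit. So does the third, which says that all minors of order $m+1$ vanish. ∎

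## 4 The Procedure

The codimension $r(B)$ is unstable under estimation error, so we replace it by a regularized eigenvalue. Let $q$ be a known upper bound on the number of hidden variables. For a nonempty proper subset $B$ and $\lambda>0$, define

$$
s_\lambda(B)=\inf_{\mathscr E}\ \sup_{v\in\mathscr E,\ \|v\|=1}\ \min_{w\in\mathscr H_B}\Big\{\lambda^{-1}\|\mathscr D_B(v+w)\|^2+\|v+w\|^2\Big\}, \tag{8}
$$

where $\mathscr E$ ranges over the closed subspaces of $\mathscr H_{B^c}$ of codimension at most $q$. By the min–max principle, $s_\lambda(B)$ is the $(q+1)$th largest eigenvalue of the Schur complement of $I+\lambda^{-1}\mathscr D_B^*\mathscr D_B$ on $\mathscr H_{B^c}$.

Suppose that we have $n$ subjects and that the design density $\pi$ is known and bounded away from zero. Divide each curve's domain into $K$ equal intervals. The kernels (3) involve the conditional means of four variables:

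$$
Y=Z_1Z_3,\qquad Z_1e^{ibZ_3},\qquad Z_1Z_2e^{ibZ_3},\qquad e^{ibZ_3}.
$$

On each product cell $Q\subset\mathscr X^3$, estimate the conditional mean of $Y$ by

$$
\frac{K^3}{n}\sum_{\ell=1}^n\frac{Y_\ell\,\mathbf 1\{(x_\ell,y_\ell,z_\ell)\in Q\}}{\pi(x_\ell,y_\ell,z_\ell)}. \tag{9}
$$

Average each estimate over the locations on which its target does not depend, and project the values of the fourth estimate onto the unit disc. Substitution in (3) and (8) defines $\hat{\mathscr D}_B$ and $\hat s_\lambda(B)$.

Let $a_K$ be the sum of the $L^2$ distances between the four conditional means and their cell averages. We always have $a_K\to0$. If these means are piecewise Hölder continuous in the locations, then $a_K=O(K^{-\alpha})$ for some $\alpha>0$.

### 4.1 Algorithm

The search is greedy, as in DirectLiNGAM (Shimizu et al., 2011).

**Algorithm 1.** *Input:* $n$ triples of measurements, $q$, $K$ and $\lambda$. *Output:* a causal order.

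1. Compute the estimates (9), and set $B=\emptyset$.
2. Choose $j\notin B$ minimizing $\hat s_\lambda(B\cup\{j\})$. Append $j$ to the order and add it to $B$.
3. Repeat step 2 until one node remains, and append that node.

The algorithm solves $O(p^2)$ eigenvalue problems of size at most $pK$.

**Theorem 10 (Consistency).** Let the model be regular, with $\mathbb E\|f\|^4<\infty$. Suppose that every non-ancestral $B$ has $j\in B$ and $k\notin B$ with $\nu(A_{jk},h_k)>2q$. Fix $\Lambda$ such that $\Lambda\ge1+\|R_B\|^2$ for all ancestral $B$.

There are $\lambda_0,c>0$, independent of $n$ and $K$, with the following property. For $0<\lambda\le\lambda_0$, with probability at least

$$
1-\frac c\lambda\Big(\frac{K^3}{n}+a_K^2\Big),
$$

the nonempty proper ancestral sets are exactly the sets with $\hat s_\lambda(B)\le3\Lambda$. On this event, if the graph is acyclic, Algorithm 1 returns a causal order.

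The hypothesis on $\nu$ holds for acyclic models with $\nu(T_{jk},h_k)>2q$ on every edge, by the first paragraph of the proof of Theorem 7. It also holds in the setting of Corollary 6(ii). If $a_K=O(K^{-\alpha})$, the choices $K=\lceil n^{1/4}\rceil$ and $\lambda=1/\log n$ make the error probability tend to zero. Algorithm 1 then needs to know neither $\alpha$ nor $\Lambda$.

**Proof.** If $B$ is ancestral, the vectors (5) show that $s_\lambda(B)\le\Lambda$ for all $\lambda$.

If $B$ is not ancestral, Theorem 5(b) gives $r(B)>q$. We claim that $s_\lambda(B)\to\infty$ as $\lambda\downarrow0$. Choose a $(q+1)$-dimensional subspace $\mathscr V\subseteq\mathscr H_{B^c}$ that meets $\ker\mathscr D_B+\mathscr H_B$ only in zero. Every $\mathscr E$ in (8) contains a unit vector of $\mathscr V$. If the claim failed, there would be unit vectors $v_a\in\mathscr V$ and a bounded sequence $w_a\in\mathscr H_B$ with $\mathscr D_B(v_a+w_a)\to0$. Along a subsequence, $v_a$ converges to a unit vector $v\in\mathscr V$, and $w_a$ converges weakly to some $w\in\mathscr H_B$. Then $\mathscr D_B(v+w)=0$, contrary to the choice of $\mathscr V$.

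We can therefore choose $\lambda_0$ so that $s_\lambda(B)>9\Lambda$ for every non-ancestral $B$ and every $\lambda\le\lambda_0$.

Now suppose that $\max_B\|\hat{\mathscr D}_B-\mathscr D_B\|^2\le\lambda$. For every $u$,

$$
\lambda^{-1}\|\hat{\mathscr D}_Bu\|^2+\|u\|^2\le3\big(\lambda^{-1}\|\mathscr D_Bu\|^2+\|u\|^2\big),
$$

and the same holds with the two operators exchanged. Thus $s_\lambda/3\le\hat s_\lambda\le3s_\lambda$, and the threshold $3\Lambda$ separates the two kinds of sets. In an acyclic graph, every proper ancestral set can be enlarged by one node to another ancestral set. By induction, every set chosen by the algorithm is ancestral.

It remains to bound the probability of this event. The estimate (9) is unbiased for the cell average of its target. Its integrated variance is at most

$$
\frac{K^3}{n\inf\pi}\int\mathbb E\big[|Y|^2\mid x,y,z\big],
$$

and the integral is finite by the moment assumptions. Averaging over unused locations and projecting onto the disc do not increase the error. For the product in $G$, let $\psi$ denote the fourth conditional mean and use

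$$|\hat C\hat\psi-C\psi|\le|\hat C-C|+|C|\,|\hat\psi-\psi|.$$

Here $C$ and $\psi$ depend on separate variables, so the $L^2$ norm of the last term factors. The $L^2$ norm of a kernel bounds its operator norm, and hence

$$
\mathbb E\max_B\|\hat{\mathscr D}_B-\mathscr D_B\|^2\le c\,(K^3/n+a_K^2).
$$

Markov's inequality completes the proof. ∎

## 5 Counterexamples

All the examples have two curves. The *mirror* of a model is obtained by exchanging the curves, which reverses the edge.

**Theorem 11 (Sharpness).**

(a) *Two measurements do not suffice.* There is a regular model $1\to2$ with smooth curves, $q=0$ and $\nu(T_{21},h_1)=\infty$, in which $T_{21}h_1$ is pointwise non-Gaussian, that is 2-equivalent to its mirror even without measurement error.

(b) *No fixed grid suffices.* Fix distinct times $t_1,\dots,t_W$. Let $(Y_1,Y_2)$ be any centered square-integrable vector in $\mathbb R^W\times\mathbb R^W$, with a non-Gaussian coordinate in each half. Add independent $N(0,\sigma^2)$ errors, $\sigma>0$, to its coordinates. The resulting law is the law on the grid of a model $1\to2$ and also of a model $2\to1$. Both have smooth curves and belong to the class of Theorem 7(i).

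(c) *The confounding threshold is sharp.* Whenever $q+\tilde q\ge1$, there are regular models $1\to2$ and $2\to1$, with $q$ and $\tilde q$ hidden variables, that have the same law of the whole curves. In each, the edge has non-Gaussian rank exactly $q+\tilde q$.

(d) *Non-Gaussianity of the process alone does not suffice.* For every $m$, there is a regular model $1\to2$ with $q=0$ and two non-Gaussian noise functions that is $m$-equivalent to its mirror.

**Proof.** (a) Let $H$ be the symmetric $8\times8$ Sylvester–Hadamard matrix. Its entries are $\pm1$, and $H^2=8I$. By *sources* we mean independent centered uniform variables of variance one. With $e_1,\dots,e_8$ the standard basis, put

$$
U=\sum_{a<a'}\ \sum_{\tau=\pm1}\xi_{aa'\tau}(e_a+\tau e_{a'}),\qquad E=\sum_a\eta_aHe_a+\sum_a\zeta_ae_a .
$$

Each $\xi$ is a sum of 4 sources, each $\eta$ of 5, and each $\zeta$ of 16, with no source used twice. Both $U$ and $E$ have covariance $56I$. Define

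$$
X=\tfrac12HU,\qquad Y=U+E=\tfrac14HX+E .
$$

Every coordinate of $X$ or $Y$ is a signed sum of exactly 112 sources. For $X_s$, exactly one sign $\tau$ contributes for each of the 28 pairs $a<a'$. For $Y_s$, the count is $14\cdot4+8\cdot5+16$. Since the sources are symmetric, the joint law of two coordinates is determined by how many sources they share with equal signs and how many with opposite signs.

- Consider $X_s$ and $X_{s'}$ with $s\ne s'$. The pair $a<a'$ contributes shared sources exactly when $H_{sa}H_{s'a}=H_{sa'}H_{s'a'}$, and this common value is their relative sign. Each value is taken by four indices $a$. So they share $4\binom42=24$ sources of each kind.
- The coordinates $Y_s$ and $Y_{s'}$ with $s\ne s'$ share 4 sources of each kind through $U$ and 20 of each kind through $E$. The total is again 24.
- For any $s,s'$, the coordinates $X_s$ and $Y_{s'}$ share $7\cdot4=28$ sources, all with relative sign $H_{ss'}$. This is symmetric in $s$ and $s'$.

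Thus $(X,Y)$ and $(Y,X)$ have the same two-dimensional marginals.

Take independent copies $(X^a,Y^a)$, $a\ge1$, and smooth orthonormal functions $\beta_{as}$ with disjoint supports. Put

$$
f_1=\sum_ac_a\sum_{s=1}^8X_s^a\beta_{as},\qquad f_2=\sum_ac_a\sum_{s=1}^8Y_s^a\beta_{as},
$$

where $c_a>0$ decreases fast enough for the series and all their derivatives to converge uniformly. This is a model $1\to2$, with $T_{21}$ equal to $H/4$ on each block and zero on the orthogonal complement of the blocks.

The equal covariances of $U$ and $E$ give $\|P_1\xi\|^2=\|\xi\|^2/2$ for $\xi\in V_{\{2\}}$. Together with $N_2\perp V_{\{1\}}$, this proves (R2). Each block transmits a pointwise non-Gaussian signal, so Lemma 3 gives $\nu=\infty$. Each measurement is a multiple of a single coordinate, and different blocks are independent. Hence the model is 2-equivalent to its mirror.

(b) Choose nonzero smooth functions $\alpha_a,\beta_a$, $a\le W$, with pairwise disjoint supports, such that $\alpha_a(t_a)=1$ and every $\beta_a$ vanishes on the grid. Write $\varepsilon_{ja}$ for the added errors, and set

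$$
h_1=\sum_a(Y_{1a}+\varepsilon_{1a})\alpha_a+\sum_aY_{2a}\beta_a,\qquad h_2=\sum_a\varepsilon_{2a}\alpha_a .
$$

Let $T_{21}\beta_a=\alpha_a$, and let $T_{21}$ vanish on the orthogonal complement of the $\beta_a$. Then $f_j(t_a)=Y_{ja}+\varepsilon_{ja}$, and $T_{21}h_1=\sum_aY_{2a}\alpha_a$ is pointwise non-Gaussian. Every nonzero element of $V_{\{2\}}$ has a nonzero component in $N_2$, so (R2) holds. Exchanging the indices in the construction gives the model $2\to1$.

(c) Let $\xi$ be a source, let $\gamma,\gamma'$ be standard Gaussian, and take all three independent. Put $Y=\xi+\gamma$ and $X=Y+\gamma'$. This is an unconfounded model $Y\to X$. It is also a model $X\to Y$ with the single hidden variable $\theta=\gamma+\gamma'$:

$$
X=\xi+\theta,\qquad Y=X+\tfrac12(\gamma-\gamma')-\tfrac12\theta .
$$

Here $\xi$, $\gamma-\gamma'$ and $\theta$ are independent. Use $q$ copies of $(X,Y)$ and $\tilde q$ copies of $(Y,X)$, all independent, as the coefficients of $(f_1,f_2)$ on $q+\tilde q$ orthonormal functions. The direction $1\to2$ uses $q$ hidden variables, and $2\to1$ uses $\tilde q$. Both models are finite-dimensional with nonsingular noise covariances, so they are regular. Lemma 3 gives $\nu\ge q+\tilde q$, and the dimension gives equality.

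(d) Let $\xi,\xi'$ be independent copies of a standard Gaussian vector in $\mathbb R^{m+1}$ conditioned on the product of its coordinates being positive. These vectors are non-Gaussian, but any $m$ coordinates of either are independent standard Gaussians. With orthonormal functions $\beta_a$ of disjoint supports, put

$$
f_1=\sum_a\xi_a\beta_a,\qquad f_2=2^{-1/2}\Big(f_1+\sum_a\xi_a'\beta_a\Big).
$$

The model is regular, as in (c). Any $m$ locations involve at most $m$ indices $a$. The corresponding values are jointly Gaussian, with a covariance that is unchanged when the curves are exchanged. ∎

## 6 Conclusion

Three noisy measurements per subject at random locations identify a regular Func-LiNGAM whose edges transmit pointwise non-Gaussian signals (Theorem 7), and the causal order can be estimated consistently from them (Theorem 10). The same data identify ancestors under feedback and finite-dimensional confounding (Corollary 6), and they identify compact operators exactly for generic noise (Theorem 8). Two random measurements can fail, as can any number of measurements on a common grid (Theorem 11). Smoothing on a fixed grid therefore needs further assumptions about the curves between grid points, whereas randomizing the measurement times needs none.

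These results have limits. The measurement times must be independent of the curves. The rank condition is sharp over the model class but need not be necessary for an individual model; in particular, it does not cover a Gaussian cause whose effect has non-Gaussian noise. The constants in Theorem 10 depend on the model, and we have not studied optimal rates or empirical performance.
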